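# Phase Retrieval with Mirror Descent Is Stable up to the Information-Theoretic Noise Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much additive noise nonconvex least-squares phase retrieval can tolerate. A unit vector of dimension $n$ is observed through $m$ intensities in white Gaussian noise of variance $\sigma^2$. The measurements are either Gaussian, with $m\gg n\log n$, or coded diffraction patterns, with $m\gg n\log^4n$. The relevant parameter is an explicit multiple $\Lambda$ of $m/(n\sigma^2)$. For every $\Lambda>1$, we prove that with high probability the least-squares objective has one minimizer up to a global phase, that all its other critical points are strict saddles, and that mirror descent finds the minimizer from almost every initial point. The squared correlation with the signal tends to $1-1/\Lambda$. No estimator does better for a uniformly random signal, and none correlates with it when $\Lambda\le1$. We also find the exact threshold $\pi/2$ for bounded adversarial noise with Gaussian measurements. For adversarial noise of bounded energy, least squares on clipped data attains the exact minimax angular error.

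## 1 Introduction

### 1.1 Problem statement and motivations

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. We wish to recover $\bar x\in\mathbb K^n$, normalized by $\|\bar x\|=1$, from
$$y[r]=|a_r^*\bar x|^2+\epsilon[r],\qquad r=1,\dots,m,\tag{NoisyPR}$$
by minimizing
$$f(x)=\frac1{4m}\sum_{r=1}^m\big(y[r]-|a_r^*x|^2\big)^2 .\tag{1}$$

Godeme, Fadili, Amra and Zerrad [1] do this with mirror descent. Their global guarantee rests on a description of the landscape: for real Gaussian $a_r$ and $m\gtrsim n\log^3n$, the critical points of $f$ are one pair of global minimizers and strict saddles. Their assumption on the noise forces $\|\epsilon\|_\infty<1/(9\sqrt2)$, so the signal-to-noise ratio $\mathrm{SNR}\approx3m/\|\epsilon\|^2$ must exceed about $486$. They conjecture that stability also holds for coded diffraction patterns (CDP).

That analysis treats the noise as a small perturbation. In an experiment, however, one takes many measurements precisely because each of them is poor. This raises a basic question. As the noise grows, does the landscape become rough while the data are still informative? We show that, in the oversampled regime, it does not.

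### 1.2 Prior work

Error bounds that are sharp up to constants are known for PhaseLift [7] and for truncated Wirtinger flow [8]. Without noise, the Gaussian landscape is benign for $m\gtrsim n\log^3n$ [3], and even for $m\gtrsim n\log n$ [4]. McRae [5] derived the latter result from a uniform lower isometry and an upper bound at the signal alone. He also bounded, up to constants, the error of second-order critical points of noisy overparametrized problems. Cai, Jin, Wu and Xia [6] obtained such results for CDP, with $O(\log n)$ masks, factors of width $O(\log^5n)$ and a logarithmic loss in the error. These noisy guarantees give neither uniqueness of the local minimizer nor a sharp noise level.

For Gaussian measurements with $m/n$ fixed, the thresholds of spectral methods and of Bayesian estimation are studied in [9, 10, 11]. The spectral transition is of the type discovered in [12]. Landscapes in that regime are studied through the Kac–Rice formula in [13, 14].

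### 1.3 Contributions and relation to prior work

We prove that the landscape is benign in the following ranges, where $P$ is the number of masks.

| Noise | Measurements | Range |
|---|---|---|
| white, variance $\sigma^2$ | real Gaussian | $\sigma^2<4m/n$ |
| white, variance $\sigma^2$ | CDP, real signal | $\sigma^2<2P$ |
| white, variance $\sigma^2$ | CDP, complex signal | $\sigma^2<P$ |
| adversarial, entries at most $\eta$ in modulus | real Gaussian | $\eta<\pi/2$ |
| adversarial, root mean square $\eta$, clipped data | real Gaussian | $\eta<1$ |
| adversarial, root mean square $\eta$, clipped data | CDP | $\eta<1/\sqrt2$ |

Beyond the first three thresholds, no estimator correlates with the signal. Beyond the fourth, the minimizer need not be unique. Beyond the last two, orthogonal signals can produce identical data. The first line reads $\mathrm{SNR}>3n/(4m)$, a bound that tends to zero. Our CDP results give the stability conjectured in [1], under the usual condition that $n$ is odd when the masks are real.

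The location of the Gaussian threshold agrees with the large-noise limit of [10]. The new fact is that the entire landscape remains benign up to it. Hence, for white Gaussian noise, local search computes the exact maximum likelihood estimator, and this estimator has optimal correlation.

Near the threshold, the minimizer is almost orthogonal to $\bar x$, so we cannot expand around the signal. We instead prove a deterministic criterion that does not mention $\bar x$ (Theorem 3.1). It asks for a lower isometry, as in [3, 5], and for one dominant direction of the spectral matrix whose measurements have a typical fourth moment. Most of the probabilistic work goes into constructing that direction.

Our probabilistic results are asymptotic, and we do not bound the number of iterations. In particular, we do not claim a dimension-free step size. The uniform two-sided Hessian estimate used for that purpose in [1] cannot hold when $m\ll n^2$: at $x=a_1/\|a_1\|$, the first measurement alone contributes about $3n^2/m$. We do not use that estimate.

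### 1.4 Outline of the paper

Section 2 fixes notation. Section 3 contains the deterministic results, and Section 4 the results for random measurements. The appendices prove the deterministic results (A), a uniform law of large numbers (B), the properties of the noise matrix (C), and the optimality and worst-case statements (D).

## 2 Preliminaries

### 2.1 Notations

Gradients and Hessians refer to the real scalar product $\operatorname{Re}x^*z$. We write $h\perp e$ when $e^*h=0$. The angle $\angle(x,z)\in[0,\pi/2]$ has cosine $|x^*z|/(\|x\|\|z\|)$. We set $\beta=\dim_{\mathbb R}\mathbb K$. The eigenvalues of a Hermitian matrix are $\lambda_1\ge\dots\ge\lambda_n$, and its spread is $\operatorname{spr}=\lambda_1-\lambda_n$.

"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. For vectors and matrices, $o_P(1)$ refers to the Euclidean and operator norms. The constants $C$ may change from line to line and never depend on $n$.

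The matrix $A$ has rows $a_r^*$. Let $B_r=a_ra_r^*$ if $\mathbb K=\mathbb C$, and $B_r=\operatorname{Re}(a_ra_r^*)$ if $\mathbb K=\mathbb R$. Put
$$N(\epsilon)=\frac1m\sum_r\epsilon[r]B_r,\qquad Y=N(y).$$
For Hermitian $X,X'$ over $\mathbb K$ and a parameter $\theta\ge1$, put
$$\mathcal Q(X,X')=\frac1m\sum_r\operatorname{tr}(B_rX)\operatorname{tr}(B_rX'),\qquad \mathcal Q_0(X,X')=\operatorname{tr}X\operatorname{tr}X'+\theta\operatorname{tr}(XX').$$
Up to an additive constant, $f(x)=\frac14\mathcal Q(xx^*,xx^*)-\frac12x^*Yx$.

**Definition 2.1.** A strict saddle is a critical point where the Hessian has a negative eigenvalue. We call $f$ *benign* if $\operatorname{Argmin}f=\{ux^\star:u\in\mathbb K,\ |u|=1\}$ for some $x^\star\neq0$, and every other critical point is a strict saddle.

### 2.2 Bregman toolbox

The Bregman divergence of $g$ is $D_g(x,z)=g(x)-g(z)-\langle\nabla g(z),x-z\rangle$. As in [17, 2, 1], we use the $1$-strongly convex kernel
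$$\psi(x)=\tfrac14\|x\|^4+\tfrac12\|x\|^2,$$
whose gradient is a real analytic diffeomorphism. For $L=\frac3m\sum_r\|a_r\|^4+\|Y\|$, we have $\nabla^2f\preceq L\nabla^2\psi$, and therefore $D_f\le LD_\psi$.

## 3 Deterministic Stable Recovery

### 3.1 Mirror descent with backtracking

Let $T_\gamma(x)=(\nabla\psi)^{-1}(\nabla\psi(x)-\gamma\nabla f(x))$.

> **Algorithm 1.** Choose $\gamma>0$ with $\gamma\|Y\|<1$, and $x_0\in\mathbb K^n$. For $k=0,1,\dots$:
>
> 1. while $\gamma D_f(T_\gamma(x_k),x_k)>D_\psi(T_\gamma(x_k),x_k)$, replace $\gamma$ by $\gamma/2$;
> 2. set $x_{k+1}=T_\gamma(x_k)$.

If initially $\gamma\le1/L$, this is mirror descent with a constant step.

### 3.2 Deterministic recovery guarantees

**Assumption $(\mathrm L_\delta)$.** The form $\mathcal R=\mathcal Q-(1-\delta)\mathcal Q_0$ satisfies, for all $x,z\in\mathbb K^n$,
$$\mathcal R(xx^*,zz^*)\ge0,\qquad\mathcal R(xx^*-zz^*,xx^*-zz^*)\ge0 .$$

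**Theorem 3.1.** *There are absolute constants $c_0,C>0$ with the following property. Let $n\ge2$, $Y\ne0$, $\tau\in(0,1]$ and $0<\delta\le c_0\tau^{12}$. Assume $(\mathrm L_\delta)$, and let $e$ be a unit vector such that*

*(a) $\frac1m\sum_r|a_r^*e|^4\le(1+\delta)(1+\theta)$;*

*(b) $e^*Ye\ge\tau\|Y\|+\max(0,h^*Yh)$ for every unit vector $h\perp e$.*

*Then the following hold.*

*(i) $f$ is benign. If $\Pi$ is the projector onto $(x^\star)^\perp$, then for all $z$,*
$$f(z)-f(x^\star)\ge\frac{\tau\|Y\|}4\|\Pi z\|^2+\frac14\big(\|z\|^2-\|x^\star\|^2\big)^2.\tag2$$

*(ii) The angle $\varphi=\angle(x^\star,e)$ is less than $\pi/4$, and for some unit vector $h\perp e$,*
$$(e^*Ye-h^*Yh)\sin2\varphi\le2|e^*Yh|\cos2\varphi+C\|Y\|\tau^{-3/2}\delta^{1/8}.\tag3$$

*(iii) For Lebesgue almost every $x_0$, Algorithm 1 converges to a global minimizer, eventually at a linear rate.*

See Appendix A for the proof.

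**Remark 3.2.** The vector $e$ may depend on all the data, and the noise need not be small. When it is small, $f(x^\star)\le f(\bar x)$ gives $\mathcal Q(H,H)\le2\operatorname{tr}(N(\epsilon)H)$ for $H=x^\star x^{\star*}-\bar x\bar x^*$. By $(\mathrm L_\delta)$ and Cauchy–Schwarz,
$$\|H\|_F\le C\min\big(\|N(\epsilon)\|,\ \|\epsilon\|/\sqrt m\big).$$

## 4 Stable Recovery from Random Measurements

### 4.1 Measurement models

The signal is an arbitrary deterministic unit vector unless stated otherwise. We assume $\log m=O(\log n)$ and consider two models.

**(G)** $\mathbb K=\mathbb R$, the $a_r$ are independent $\mathcal N(0,I)$ vectors, and $m/(n\log n)\to\infty$. Here $\theta=2$.

**(CDP)** $\mathbb K$ is $\mathbb R$ or $\mathbb C$, $m=nP$ with $P/\log^4n\to\infty$, and
$$a_{p,j}^*x=\sum_{\ell\in\mathbb Z_n}d_p[\ell]\,e^{-2\pi ij\ell/n}x[\ell],\qquad 1\le p\le P,\ j\in\mathbb Z_n .$$
The $d_p[\ell]$ are independent copies of a fixed bounded symmetric variable $d$ with $\mathbb E|d|^2=1$ and $\mathbb E|d|^4=2$. Either $\mathbb Ed^2=0$, as in [21], or $n$ is odd, as in [22]. Here $\theta=1$.

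The second model includes the rescaled ternary masks of [1].

### 4.2 Noise independent of the measurements

Write $\tilde\epsilon=\frac1m\sum_r\epsilon[r]$.

**Assumption (N).** One of the following holds.

1. In either model, $\epsilon\sim\mathcal N(0,\sigma^2I)$ is independent of $A$.
2. In model (G), $\epsilon$ is any deterministic vector with $\|\epsilon\|_\infty=o(m/n)$ and $-1\le\tilde\epsilon\le C$. We then set $\sigma^2=\|\epsilon\|^2/m$.

The effective signal-to-noise ratio is
$$\Lambda_n=\frac{2\theta}{\beta}\cdot\frac m{n\sigma^2}.$$
Our main result is the following.

**Theorem 4.1.** *Assume (N) and $\Lambda_n\to\Lambda\in(1,\infty]$. Then w.h.p. $f$ is benign and, for almost every $x_0$, Algorithm 1 converges to a global minimizer $x^\star$, eventually at a linear rate. Moreover,*
$$\cos^2\angle(x^\star,\bar x)\longrightarrow1-\frac1\Lambda\quad\text{in probability}.$$

Neither the range nor the correlation can be improved.

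**Theorem 4.2.** *In either model, let $\bar x$ be uniform on the unit sphere and let $\epsilon\sim\mathcal N(0,\sigma^2I)$, with $\bar x,\epsilon,A$ independent. If $\Lambda_n\to\Lambda\in[0,\infty)$, then every sequence of unit-norm estimators $\hat x(y,A)$ satisfies*
$$\limsup_n\mathbb E|\hat x^*\bar x|^2\le\max(0,1-1/\Lambda).$$

Theorem 4.2 is proved in Appendix D.1.

*Proof of Theorem 4.1.* Let $t=\Lambda^{-1/2}<1$. By Corollary B.3, for each fixed $\delta>0$, w.h.p. $(\mathrm L_\delta)$ holds, and so does (a) for any given delocalized unit vector (as defined in Appendix B).

If $t=0$, Lemmas B.1 and C.1 give $Y=(1+\tilde\epsilon)I+\theta\bar x\bar x^*+o_P(1)$. We conclude from Theorem 3.1 with $e=\bar x$ and $\delta$ arbitrarily small.

If $t>0$, the same lemmas give
$$Y=(1+\tilde\epsilon)I+\theta(\bar x\bar x^*+tW)+o_P(1),\qquad\|W\|\le2+o_P(1).$$
They also give delocalized, asymptotically orthonormal vectors $z_0=\bar x,z_1,\dots$ with $Wz_k=z_{k+1}+z_{k-1}+o_P(1)$, where $z_{-1}=0$. Set $\mu_1=1+\tilde\epsilon+\theta(1+t^2)$. Then w.h.p. $\mu_1\ge\theta$ and $\|Y\|\le C$. By interlacing,
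$$\lambda_2(Y)\le\mu_1-\theta(1-t)^2+o_P(1).$$

Fix $K$, and let $\xi=\sum_{k=0}^Kt^kz_k$ and $e=\xi/\|\xi\|$. The recursion gives
$$(\bar x\bar x^*+tW)\xi=(1+t^2)\xi+t^{K+1}z_{K+1}-t^{K+2}z_K+o_P(1).$$
Hence $e$ is delocalized, and
$$\varrho:=\|Ye-\mu_1e\|\le2\theta t^{K+1}+o_P(1),\qquad|e^*\bar x|^2=\frac{1-t^2}{1-t^{2K+2}}+o_P(1).$$

For a unit vector $h\perp e$, the compression of $Y$ to the span of $e$ and $h$ is within $2\varrho$ of $\operatorname{diag}(\mu_1,h^*Yh)$. Thus $\min(\mu_1,h^*Yh)\le\lambda_2(Y)+2\varrho$. For all large $K$, (b) therefore holds w.h.p., with a constant $\tau>0$ that does not depend on $K$.

Theorem 3.1 now gives the landscape and convergence claims. Since $|e^*Yh|\le\varrho$, inequality (3) gives
$$\angle(x^\star,e)\le C_\tau(t^{K+1}+\delta^{1/8})+o_P(1).$$
Let $n\to\infty$, and then $K\to\infty$ and $\delta\to0$. ∎

### 4.3 Worst-case noise

The noise may now depend arbitrarily on $A$ and $\bar x$. Whenever we assert below that $f$ is benign, the convergence statement of Theorem 3.1(iii) also holds.

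**Theorem 4.3.** *Consider model (G), and fix $\eta,\varrho>0$.*

*(i) If $\eta<\pi/2$, then w.h.p., for all $\epsilon$ with $\|\epsilon\|_\infty\le\eta$, $f$ is benign and*
$$\angle(x^\star,\bar x)\le\tfrac12\arcsin(2\eta/\pi)+\varrho.$$

*(ii) If $\eta>\pi/2$, then w.h.p. there is an $\epsilon$ with $\|\epsilon\|_\infty\le\eta$ for which $f$ has more than one pair of global minimizers. There is another for which the minimizers make an angle of at least $\pi/2-\varrho$ with $\bar x$.*

**Theorem 4.4.** *Consider either model. Let $\eta_*=\sqrt{\theta/2}$, and let $\varphi_\eta=\frac12\arcsin(\eta/\eta_*)$ for $0<\eta<\eta_*$.*

*(i) For every $\varrho>0$ there is a constant $K$ such that w.h.p., for all $\epsilon$ with $\|\epsilon\|\le\eta\sqrt m$, the objective built from the clipped data $\min(\max(y[r],0),K)$ is benign, and $\angle(x^\star,\bar x)\le\varphi_\eta+\varrho$. No clipping is needed if $\|\epsilon\|_\infty$ is also bounded by a fixed constant.*

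*(ii) Fix $\varphi<\varphi_\eta$ and two unit signals at angle $2\varphi$. Then w.h.p. they produce the same data under two noise vectors of norm at most $\eta\sqrt m$, so every estimator errs by an angle of at least $\varphi$ on one of them. For $\eta>\eta_*$, the same holds for two orthogonal signals.*

See Appendix D.2 for the proofs.

## Appendix A. Proof of Theorem 3.1

### A.1 Reduction to a convex quartic remainder

Let $c=(1-\delta)(1+\theta)\ge1$. Rescale $x$ by $\sqrt{\|Y\|/c}$, divide $f$ by $\|Y\|^2/c$, and replace $(\mathcal R,Y)$ by $(\mathcal R/c,Y/\|Y\|)$. We may then assume
$$f(x)=\tfrac14\|x\|^4+\tfrac14R(x)-\tfrac12x^*Yx,\qquad R(x)=\mathcal R(xx^*,xx^*),\qquad\|Y\|=1 .$$
By (a), $R(e)\le\varrho^4$ with $\varrho=(4\delta)^{1/4}$. Choosing $c_0$ small makes $\varrho/\tau^3$ as small as we wish. All constants in A.1–A.3 are absolute.

The second derivative of $R$ at $x$ in direction $h$ is $2\mathcal R(H,H)+4\mathcal R(xx^*,hh^*)$, where
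$$H=xh^*+hx^*=\tfrac12(x+h)(x+h)^*-\tfrac12(x-h)(x-h)^*.$$
By $(\mathrm L_\delta)$, $R$ is convex and nonnegative. It is also even and homogeneous of degree four, so $R^{1/4}$ is a seminorm. In particular $f$ is coercive.

### A.2 Second-order critical points are long

Let $x$ be a critical point with $\nabla^2f(x)\succeq0$, and let $\mu=\|x\|^2$. The equation $\langle x,\nabla f(x)\rangle=0$ gives $\mu^2+R(x)\le\mu$, so $\mu\le1$ and $R(x)\le1$.

After a change of phase, $x=\alpha e+w$ with $\alpha\ge0$ and $w=\sqrt\zeta\,h$, where $h\perp e$ is a unit vector. Set
$$Y_e=e^*Ye,\quad Y_h=h^*Yh,\quad b=\operatorname{Re}e^*Yw,\quad\rho=R(w),\quad D=Y_e-\mu .$$
The seminorm property gives $\rho\le16$ and $|R(s_1e+s_2w)-\rho s_2^4|\le C\varrho$ on $[-1,1]^2$. All norms on bivariate quartic polynomials are equivalent. Hence $g(s_1,s_2)=f(s_1e+s_2w)$ and its first two derivatives agree on this square, up to $O(\varrho)$, with those of
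$$\tfrac14(s_1^2+\zeta s_2^2)^2+\tfrac14\rho s_2^4-\tfrac12Y_es_1^2-bs_1s_2-\tfrac12Y_h\zeta s_2^2 .$$

Since $\nabla g(\alpha,1)=0$ and $\mu=\alpha^2+\zeta$,
$$b=-D\alpha+O(\varrho),\qquad(\mu-Y_h)\zeta+\rho=b\alpha+O(\varrho).\tag4$$
Combining these equations gives
$$\rho+(Y_e-Y_h)\zeta=D(\zeta-\alpha^2)+O(\varrho).\tag5$$
By (4), the entries of $\nabla^2g(\alpha,1)$ are, up to $O(\varrho)$,
$$g_{11}=2\alpha^2-D,\qquad g_{12}=2\alpha\zeta+D\alpha,\qquad g_{22}=2\zeta^2+2\rho-D\alpha^2 .$$
Its quadratic form at $(\zeta,-\alpha)$ is therefore $-D\mu^2+2\rho\alpha^2+O(\varrho)$.

Suppose that $D>\tau/2$. Then $g_{11}\ge0$ gives $\mu\ge\alpha^2\ge\tau/8$, and (5) gives $\rho\le D\zeta+C\varrho$. The quadratic form is then at most
$$-D(\zeta^2+\alpha^4)+C\varrho\le-\tfrac12D\mu^2+C\varrho\le-\tau^3/256+C\varrho<0,$$
a contradiction. So $D\le\tau/2$. By (b) and the Courant–Fischer formula,
$$\mu\ge\tau/2+\max(0,\lambda_2(Y)).\tag6$$

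### A.3 Proof of (i) and (ii)

Define a Hermitian matrix $S$ by $\operatorname{tr}(SX)=\mathcal R(xx^*,X)$. By $(\mathrm L_\delta)$, $S\succeq0$. The matrix $Z=\mu I+S-Y$ satisfies $Zx=\nabla f(x)=0$. By (6), $x\ne0$ and the second smallest eigenvalue of $Z$ is at least $\tau/2$. Thus $Z\succeq\frac\tau2\Pi$, where $\Pi$ projects onto $x^\perp$.

As $f$ is a quadratic function of $xx^*$, we have the exact expansion
$$f(z)-f(x)=\tfrac12z^*Zz+\tfrac14(\|z\|^2-\|x\|^2)^2+\tfrac14\mathcal R(zz^*-xx^*,zz^*-xx^*).$$
The last term is nonnegative. Undoing the scaling gives (2). Every second-order critical point is therefore a global minimizer, and the minimizer is unique up to phase. This proves (i).

If $\zeta\ge\alpha^2$, then $\zeta\ge\tau/4$ by (6), while (5) gives $\tau\zeta\le\tau\zeta/2+C\varrho$. This is impossible, so $\varphi<\pi/4$. Multiplying (5) by $\alpha$ and using (4) and $\rho\ge0$, we get
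$$(Y_e-Y_h)\alpha\zeta\le\sqrt\zeta\,|e^*Yh|(\alpha^2-\zeta)+C\varrho .$$
Here $\alpha=\sqrt\mu\cos\varphi$ and $\sqrt\zeta=\sqrt\mu\sin\varphi$. If $\sin\varphi>\sqrt\varrho$, division by $\mu\sqrt\zeta/2$ gives (3). Otherwise the left side of (3) is at most $4\sqrt\varrho$, and (3) again holds.

### A.4 Proof of (iii)

The step is halved only when it exceeds $1/L$, so it is eventually constant. We have
$$\gamma\langle\nabla f(x_k),x_{k+1}-x_k\rangle=-D_\psi(x_{k+1},x_k)-D_\psi(x_k,x_{k+1}).$$
The acceptance test then gives $f(x_{k+1})\le f(x_k)-\|x_{k+1}-x_k\|^2/(2\gamma)$. The iterates are bounded by coercivity, so $\|\nabla f(x_k)\|=O(\|x_{k+1}-x_k\|)$. For a real analytic function, these properties imply convergence to a critical point [20].

We exclude strict saddles by the strategy of [18, 19]. At a strict saddle $x$, the derivative
$$J=DT_\gamma(x)=I-\gamma\nabla^2\psi(x)^{-1}\nabla^2f(x)$$
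is self-adjoint for the scalar product defined by $\nabla^2\psi(x)$, which we use in this paragraph. It has an eigenvalue larger than one. Let $E_u\neq\{0\}$ be the spectral subspace of the eigenvalues of modulus larger than one, and let $E_c$ be its orthogonal complement. Choose $\kappa>0$ such that $J$ expands $E_u$ by at least $1+4\kappa$, and a closed ball around $x$ on which $T_\gamma-J$ is $\kappa$-Lipschitz. If the difference $w$ of two points in the ball satisfies $\|w_u\|\ge\|w_c\|$, then the difference $w'$ of their images satisfies
$$\|w'_u\|\ge(1+2\kappa)\|w_u\|\ge\|w'_c\|.$$
So the closed set of points whose orbit stays in the ball meets each translate of $E_u$ at most once. It is a null set by Fubini's theorem. Countably many interiors of such balls cover all strict saddles.

Each $T_\gamma$ is analytic, and $DT_\gamma(0)=I+\gamma Y$ is invertible. Its Jacobian determinant is thus nonzero almost everywhere, and preimages of null sets are null. There are only countably many finite sequences of step sizes. Hence the initial points leading to strict saddles form a null set.

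Finally, by (2), the Hessian at a minimizer is positive definite on the normal space of $\operatorname{Argmin}f$. So $f-\min f=O(\|\nabla f\|^2)$ near that set. The two descent estimates above then give geometric decay of $f(x_k)-\min f$ and of $\|x_{k+1}-x_k\|$. ∎

## Appendix B. Proofs for Random Measurements

### B.1 Expectations and concentration at the signal

**Lemma B.1.** *In both models, $\mathbb E\mathcal Q=\mathcal Q_0$ and $\mathbb E|a_r^*x|^8\le C\|x\|^8$. Moreover,*
$$\tfrac1mA^*A=I+o_P(1),\qquad Y_0:=\tfrac1m\sum_r|a_r^*\bar x|^2B_r=I+\theta\bar x\bar x^*+o_P(1).$$

*Proof.* The moment bound holds because $a_r^*x$ is sub-Gaussian.

For (G), only the last claim is not classical. Write $a_r=v_r\bar x+b_r$ with $b_r\perp\bar x$, and condition on the $v_r$. Then $\frac1m\sum v_r^2\to1$, $\frac1m\sum v_r^4\to3$, and $\|\frac1m\sum v_r^3b_r\|=O_P(\sqrt{n/m})$. Bernstein's inequality and a net show that $\frac1m\sum v_r^2b_rb_r^\top$ deviates from its conditional mean by $O_P(\sqrt{n/m}+n\log m/m)$.

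For (CDP), Parseval's identity gives, for every complex matrix $M$,
$$\frac1n\sum_j|a_{p,j}^*Ma_{p,j}|^2=\sum_{s\in\mathbb Z_n}\Big|\sum_\ell d_p[\ell]\,d_p[\ell-s]^*M[\ell,\ell-s]\Big|^2.\tag7$$
For $s\ne0$, the vector $(d_p[\ell]d_p[\ell-s]^*)_\ell$ is isotropic. Indeed, by symmetry of $d$, two different entries can be correlated only if $2s=0$ and $\mathbb Ed^2\ne0$, which is excluded. The term $s=0$ has mean $|\operatorname{tr}M|^2+\sum_\ell|M[\ell,\ell]|^2$. Hence $\mathbb E\mathcal Q=\mathcal Q_0$.

The matrix $\frac1mA^*A$ is diagonal with entries $\frac1P\sum_p|d_p[\ell]|^2$, and Hoeffding's inequality applies. Finally, $Y_0$ is an average of $P$ independent positive semidefinite matrices with mean $I+\bar x\bar x^*$. Each has norm at most $C\max_j|a_{p,j}^*\bar x|^2$. This is always $O(n)$, and it is at most $C\log n$ with probability $1-m^{-3}$. Truncation and the matrix Chernoff inequality [23] finish the proof. ∎

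### B.2 A uniform law of large numbers

We call a random vector $z$, possibly depending on all the data, *delocalized* if
$$\frac1m\sum_r|a_r^*z|^8=O_P(1).$$
Combinations of a fixed number of delocalized vectors, with $O_P(1)$ coefficients, are delocalized.

Fix a continuous function $\phi:\mathbb C^3\to\mathbb R$. For a triple $\mathbf x=(x_1,x_2,x_3)$ in the unit ball of $\mathbb K^n$, let
$$\Phi(\mathbf x)=\frac1m\sum_r\phi(a_r^*x_1,a_r^*x_2,a_r^*x_3).$$
Let $\Phi_0(\mathbf x)$ be its expectation for deterministic $\mathbf x$.

**Lemma B.2.** *In both models:*

*(i) if $|\phi(u)|\le C(1+|u|^2)$, then $\sup_{\mathbf x}|\Phi-\Phi_0|=o_P(1)$;*

*(ii) if $0\le\phi(u)\le C(1+|u|^4)$, then $\sup_{\mathbf x}(\Phi_0-\Phi)\le o_P(1)$;*

*(iii) if $|\phi(u)|\le C(1+|u|^4)$ and the $x_i$ are delocalized, then $\Phi(\mathbf x)=\Phi_0(\mathbf x)+o_P(1)$.*

Cherapanamjeri and Nelson [15] proved a uniform law of this kind for Hadamard transforms with Gaussian masks. We borrow from them the idea of grouping coordinates by magnitude.

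*Proof.* **Reduction.** It suffices to prove (i) for smooth, compactly supported $\phi$. The continuous, compactly supported case follows by uniform approximation. Let $\chi_T$ be a cutoff equal to one on $\{|u|\le T\}$. The eighth moment bound shows that $\phi(1-\chi_T)$ contributes $O(T^{-4})$ to $\Phi_0$. For (ii), use $\phi\ge\phi\chi_T$. For (iii), the contribution of $\phi(1-\chi_T)$ to $\Phi$ is $T^{-4}O_P(1)$. For (i), the conclusion holds for $1+|u|^2$ by Lemma B.1. It therefore holds for $(1+|u|^2)(1-\chi_T)$, which dominates the tail.

**Model (G).** On the event $\|A\|\le2\sqrt m$, both $\Phi$ and $\Phi_0$ are $C$-Lipschitz. A net of fixed mesh has $e^{O(n)}$ points. Hoeffding's inequality and $m/n\to\infty$ give the claim.

**Model (CDP).** View the triple as a sequence $\xi=(\xi_\ell)$ in $\mathbb C^3$ with $\|\xi\|^2=\sum|\xi_\ell|^2\le3$. Put
$$V_{p,j}(\xi)=\sum_\ell d_p[\ell]e^{-2\pi ij\ell/n}\xi_\ell,\qquad\Gamma(\xi)=\sum_\ell\xi_\ell\xi_\ell^*.$$
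For a $3\times3$ matrix $\Gamma\succeq0$, let $\phi_\Gamma$ be the convolution of $\phi$ with the circular complex Gaussian law of covariance $\Gamma$. Its first three derivatives are bounded uniformly in $\Gamma$. Define
$$\Phi(\xi,\Gamma)=\frac1m\sum_{p,j}\phi_\Gamma(V_{p,j}(\xi)).$$
This function is bounded. It is $C$-Lipschitz in $\xi$ by Parseval's identity, and in $\Gamma$ by Gaussian interpolation.

We claim that, with probability at least $1-1/n$,
$$|\Phi(\xi+\xi',\Gamma)-\Phi(\xi,\Gamma+\Gamma(\xi'))|\le C\Big(s^{-1/2}+\sqrt{\log n/P}\Big)\tag8$$
simultaneously for all $1\le s\le n$ and all $\xi,\xi',\Gamma$ such that

- $\xi$ and $\xi'$ have disjoint supports of size at most $s$;
- $\|\xi\|^2$, $\|\xi'\|^2$ and $\operatorname{tr}\Gamma$ are at most $3$;
- $\max_\ell|\xi'_\ell|^2\le3/s$.

Fix such parameters and condition on the mask entries on the support of $\xi$. Then $F=\Phi(\xi+\xi',\Gamma)$ is a function of the mask entries on the support of $\xi'$.

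We first compute its mean. Replace the summands of $V_{p,j}(\xi')$ one at a time by Gaussian vectors with the same real covariance. By Taylor's formula, the total error is at most $C\sum|\xi'_\ell|^3\le Cs^{-1/2}$. The resulting Gaussian vector has covariance $\Gamma(\xi')$ and pseudo-covariance
$$\Sigma_j=\mathbb Ed^2\sum_\ell e^{-4\pi ij\ell/n}\xi'_\ell\xi_\ell'^\top.$$
Making it circular costs at most $C\|\Sigma_j\|_F$. Either all $\Sigma_j$ vanish, or $n$ is odd and Parseval's identity gives $\frac1n\sum_j\|\Sigma_j\|_F^2\le\sum|\xi'_\ell|^4\le9/s$. So the conditional mean of $F$ is within $Cs^{-1/2}$ of $\Phi(\xi,\Gamma+\Gamma(\xi'))$.

For the fluctuations, consider the following quadratic form in the mask entries:
$$F_2=\frac1m\sum_{p,j}|V_{p,j}(\xi')|^2=\frac1P\sum_{p,\ell}|d_p[\ell]|^2|\xi'_\ell|^2 .$$
Since $\phi_\Gamma$ has a bounded Hessian, $F+CF_2$ is convex for a large enough $C$. So is $F_2$. By the displayed identity, both are $C/\sqrt{sP}$-Lipschitz on the product of discs containing the mask entries.

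Talagrand's inequality [24] states that a convex $1$-Lipschitz function of independent, uniformly bounded variables has sub-Gaussian deviations, with constants that do not depend on the dimension. Applied to both functions, it gives
$$\mathbb P(|F-\mathbb EF|>u)\le Ce^{-sPu^2/C}.$$
The admissible parameters have a $1/n$-net with at most $n^{Cs}$ points. A union bound, with $u$ a large multiple of $\sqrt{\log n/P}$, proves (8).

Now let $\xi^{(s)}$ retain the $s$ largest coordinates of an arbitrary $\xi$. Fix $s_0$, and apply (8) to $\xi^{(s)}$, $\xi^{(2s)}-\xi^{(s)}$ and $\Gamma(\xi-\xi^{(2s)})$, for $s=s_0,2s_0,\dots$. Summing gives
$$\big|\Phi(\xi,0)-\Phi\big(\xi^{(s_0)},\Gamma(\xi-\xi^{(s_0)})\big)\big|\le C\Big(s_0^{-1/2}+\sqrt{\log^3n/P}\Big).$$
By boundedness, the same estimate holds for the expectations.

For fixed parameters, $\Phi(\xi^{(s_0)},\Gamma)$ is an average of $P$ independent bounded variables. These parameters have a $1/n$-net with at most $n^{Cs_0}$ points. By Hoeffding's inequality, this term is uniformly within $o_P(1)$ of its mean. Let $n\to\infty$ and then $s_0\to\infty$. ∎

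**Corollary B.3.** *For fixed $\delta>0$, $(\mathrm L_\delta)$ holds w.h.p. Any given delocalized unit vector satisfies (a) w.h.p.*

*Proof.* Apply Lemma B.2(ii) to $|u_1|^2|u_2|^2$, and note that $\mathcal Q_0(xx^*,zz^*)\ge1$ for unit vectors. Next, if $H=xx^*-zz^*$ and $\|H\|_F=1$, then $H=pp^*-qq^*$ with $p\perp q$ in the unit ball. Apply (ii) to $(|u_1|^2-|u_2|^2)^2$, and note that $\mathcal Q_0(H,H)\ge\theta$. The last claim is (iii) for $|u_1|^4$. ∎

## Appendix C. The Noise Matrix

**Lemma C.1.** *Assume (N) and $\Lambda_n^{-1/2}\to t<\infty$. If $t=0$, then $N(\epsilon)=\tilde\epsilon I+o_P(1)$. If $t>0$, there are a Hermitian matrix $W$ and delocalized vectors $z_0=\bar x,z_1,\dots$ such that, with $z_{-1}=0$ and for fixed $j,k\ge0$,*
$$N(\epsilon)=\tilde\epsilon I+\theta tW+o_P(1),\qquad\|W\|\le2+o_P(1),$$
$$Wz_k=z_{k+1}+z_{k-1}+o_P(1),\qquad z_j^*z_k=\mathbf 1_{j=k}+o_P(1).$$

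Let $U_k$ be the Chebyshev polynomials defined by $U_{-1}=0$, $U_0=1$ and $U_{k+1}(u)=uU_k(u)-U_{k-1}(u)$. The recursion in the lemma amounts to $z_k=U_k(W)\bar x+o_P(1)$. Since
$$U_jU_k=U_{|j-k|}+U_{|j-k|+2}+\dots+U_{j+k},$$
it suffices to check the last relation of the lemma for $j=0$.

### C.1 Gaussian measurements

White noise with $\sigma^2=O(m/n)$ satisfies the second condition of (N) in probability, because $m\gg n\log n$. By conditioning, we may assume that $\epsilon$ is deterministic. Let $s=\sigma\sqrt{n/m}$, so that $s\to\theta t$.

**The norm.** Let $g\sim\mathcal N(0,I_m)$ and $h\sim\mathcal N(0,I_n)$ be independent. Gordon's comparison inequality [25], applied to $\min_{\|x\|=1,\,u\in\mathcal U}\max_{\|w\|=1}w^\top(Ax-u)$, gives
$$\mathbb P(Ax\in\mathcal U\text{ for some unit }x)\le2\,\mathbb P(\operatorname{dist}(g,\mathcal U)\le\|h\|).$$
This holds for compact $\mathcal U\subset\mathbb R^m$, and by exhaustion for closed $\mathcal U$. If $\|u-g\|\le\|h\|$, then
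$$\Big|\frac1m\sum_r\epsilon[r]u_r^2-\tilde\epsilon\Big|\le\Big|\frac1m\sum_r\epsilon[r](g_r^2-1)\Big|+\frac{2\|h\|}m\Big(\sum_r\epsilon[r]^2g_r^2\Big)^{1/2}+\frac{\|\epsilon\|_\infty\|h\|^2}m .$$
By Chebyshev's inequality and $\|\epsilon\|_\infty=o(m/n)$, the right side is $2s+o_P(1)$. Hence $\|N(\epsilon)-\tilde\epsilon I\|\le2s+o_P(1)$, which settles the case $t=0$. For $t>0$, put
$$W=\frac{N(\epsilon)-\tilde\epsilon I}s=\sum_rc_r(a_ra_r^\top-I),\qquad c_r=\frac{\epsilon[r]}{ms}.$$
Then $n\sum c_r^2=1$ and $n\max|c_r|\to0$.

**The spectrum.** The matrix $a_ra_r^\top-I$ has the same mean and covariance as a GOE matrix with off-diagonal variance one. Fix a non-real number $u$, and let $\mathsf g(u)$ be the Stieltjes transform of the semicircle law on $[-2,2]$. By Hölder's inequality, the third derivative of
$$M\mapsto\big|\tfrac1n\operatorname{tr}(M-u)^{-1}-\mathsf g(u)\big|^2$$
in a symmetric direction $H$ is at most $C_un^{-1}\operatorname{tr}|H|^3$. Replacing the summands of $W$ one at a time by GOE matrices therefore changes the mean of this function by at most $C_un^2\sum|c_r|^3\to0$.

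By Wigner's theorem, the spectral distribution of $W$ converges in probability to the semicircle law. The $U_k$ are orthogonal for this law and $\|W\|=O_P(1)$, so $\frac1n\operatorname{tr}U_k(W)=o_P(1)$ for $k\ge1$.

**The vectors.** Take $z_k=U_k(W)\bar x$. By rotation invariance, the joint law of $\bar x^\top z_k$ and $Az_k$ is unchanged if $\bar x$ is replaced by an independent uniform unit vector. For that choice,
$$\bar x^\top z_k=\tfrac1n\operatorname{tr}U_k(W)+o_P(1),\qquad\mathbb E\big[|a_r^\top z_k|^8\mid A\big]\le C\|U_k(W)\|^8\|a_r\|^8/n^4 .$$
This gives orthogonality and delocalization.

### C.2 Coded diffraction patterns

Write $\epsilon=\sigma w$ with $w$ standard Gaussian, and set
$$G_r=\frac{B_r-\operatorname{diag}B_r}{\sqrt{\beta mn/2}},\qquad W=\sum_rw_rG_r,\qquad\mathcal S(M)=\sum_rG_rMG_r .$$
The matrix $N(\epsilon)-\Lambda_n^{-1/2}W$ is diagonal, with conditionally Gaussian entries of variance $O(1/n)$. It is thus $o_P(1)$, as is $\tilde\epsilon$.

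Let $v^2$ be the norm of the Gram matrix $(\operatorname{tr}G_rG_{r'})$. Equivalently, $v^2$ is the best constant in $\sum_r|\operatorname{tr}G_rM|^2\le v^2\|M\|_F^2$.

**Step 1: estimates on the masks.** We show that w.h.p.
$$v^2\le C\Big(\frac1n+\frac{\log n}P\Big),\qquad\mathcal S(\bar x\bar x^*)\preceq\frac CnI,\qquad\mathcal S(I)=I+o_P(1).\tag9$$

By the matrix Chernoff inequality [23], $P$ independent isotropic vectors $b_p$ with $\|b_p\|^2\le Cn$ satisfy
$$\Big\|\sum_pb_pb_p^*\Big\|\le C(P+n\log n)\tag{10}$$
with probability at least $1-n^{-3}$. Now $\operatorname{tr}((B_r-\operatorname{diag}B_r)M)=a_r^*M'a_r$, where $M'$ is the off-diagonal part of $M$, symmetrized if $\mathbb K=\mathbb R$. Applying (10) to each $s\ne0$ in (7) gives the first bound.

The second follows from $|h^*B_r\bar x|^2\le|a_r^*\bar x|^2\,h^*B_rh$, from $\|Y_0\|\le3$ and from $\|\operatorname{diag}B_r\|\le C$.

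For the third, removing the diagonals changes $(\sum_r\|G_rh\|^2)^{1/2}$ by $O(n^{-1/2})$ for unit $h$. So it suffices to show that $\frac2{\beta mn}\sum B_r^2=I+o_P(1)$. We have $\|a_r\|^2=n(1+o_P(1))$ uniformly in $r$. If $\mathbb K=\mathbb C$, then $B_r^2=\|a_r\|^2B_r$, and Lemma B.1 concludes. If $\mathbb K=\mathbb R$, then
$$\big|h^\top\big(B_r^2-\tfrac12\|a_r\|^2B_r\big)h\big|\le|a_r^\top a_r|\,|a_r^*h|^2 .$$
For $j\ne0$, $a_{p,j}^\top a_{p,j}$ has mean zero, and by Hoeffding's inequality it is uniformly $O(\sqrt{n\log n})$ w.h.p. These terms are negligible after division by $mn$. By (10), the terms with $j=0$ contribute $O(1/n+\log n/P)$. This proves (9).

From now on we condition on masks that satisfy (9) and $\mathcal S(I)\preceq2I$.

**Step 2: the norm.** Bandeira, Boedihardjo and van Handel [26] prove that every such Gaussian series satisfies
$$\mathbb E\|W\|\le2\|\mathcal S(I)\|^{1/2}+Cv^{1/2}\|\mathcal S(I)\|^{1/4}(\log n)^{3/4}.$$
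Here $v^2\log^3n\to0$, and $\|W\|$ is a $v$-Lipschitz function of $w$. Hence $\|W\|\le2+o_P(1)$, which also settles the case $t=0$.

**Step 3: the vectors.** Using Wick products, define
$$z_k=\sum_{r_1,\dots,r_k}{:}w_{r_1}\cdots w_{r_k}{:}\ G_{r_1}\cdots G_{r_k}\bar x .$$
We use three standard facts [27]:

- For vector coefficients, $\mathbb E\|\sum{:}w_{r_1}\cdots w_{r_k}{:}\,c_{r_1\dots r_k}\|^2\le k!\sum\|c_{r_1\dots r_k}\|^2$.
- A polynomial of degree $k$ in $w$ has $L^8$ norm at most $C_k$ times its $L^2$ norm.
- $w_r\,{:}\prod_iw_{r_i}{:}={:}w_r\prod_iw_{r_i}{:}+\sum_j\mathbf 1_{r=r_j}\,{:}\prod_{i\ne j}w_{r_i}{:}$.

For $k\ge1$ and $h\in\mathbb C^n$, the first fact and (9) give
$$\mathbb E|h^*z_k|^2\le k!\,h^*\mathcal S^k(\bar x\bar x^*)h\le C_k\|h\|^2/n .$$
Thus $\|z_k\|=O_P(1)$ and $\bar x^*z_k=o_P(1)$. Taking $h=a_r$ and using the second fact shows that $z_k$ is delocalized.

By the third fact, for $k\ge1$,
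$$Wz_k=z_{k+1}+\mathcal S(I)z_{k-1}+\sum_{j=2}^k\ \sum_{(r_i)_{i\ne j}}{:}\prod_{i\ne j}w_{r_i}{:}\ \mathcal S(G_{r_1}\cdots G_{r_{j-1}})\,G_{r_{j+1}}\cdots G_{r_k}\bar x .\tag{11}$$
It remains to bound the last sum. For a vector $z$, the $\ell$-th coordinate of $\mathcal S(M)z$ is $\operatorname{tr}(ML_\ell)$, where $L_\ell=\sum_rG_rze_\ell^*G_r$ and $(e_\ell)$ is the canonical basis. We have
$$\sum_\ell\|L_\ell\|_F^2=\sum_{r,r'}\operatorname{tr}(G_rG_{r'})\,z^*G_{r'}G_rz\le v^2\sum_r\|G_rz\|^2\le2v^2\|z\|^2 .$$
Summing first over $r_1$, and then using $\mathcal S(I)\preceq2I$, we obtain for $i\ge1$
$$\sum_{r_1,\dots,r_i}\|\mathcal S(G_{r_1}\cdots G_{r_i})z\|^2\le v^2\sum_\ell\sum_{r_2,\dots,r_i}\|G_{r_2}\cdots G_{r_i}L_\ell\|_F^2\le2^iv^4\|z\|^2 .$$
Each term $j$ in (11) therefore has mean square norm at most $k!\,2^kv^4\to0$. Together with $Wz_0=z_1$, this proves the recursion and Lemma C.1. ∎

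## Appendix D. Optimality and Worst-Case Noise

### D.1 Proof of Theorem 4.2

We use an area argument in the manner of Deshpande and Montanari [16]. For $\Lambda>0$, take $\sigma^{-2}=\beta n\Lambda/(2\theta m)$, and let $q(\Lambda)=\max(0,1-1/\Lambda)$. With $X=\bar x\bar x^*$, set
$$M_n(\Lambda)=\mathbb E\|X-\mathbb E[X\mid y,A]\|_F^2.$$
This function is nonincreasing, with values in $[0,1]$. Let $I_n(\Lambda)$ be the mutual information between $\bar x$ and $(y,A)$, divided by $\beta n$.

Let $x'$ be a conditionally independent sample from the posterior, and let $X'=x'x'^*$. The I-MMSE formula [28] states that the derivative of the mutual information in $\sigma^{-2}$ is half the minimum mean square error for the noiseless data. Here it reads
$$I_n'(\Lambda)=\frac1{8\theta}\mathbb E\,\mathcal Q(X-X',X-X').$$
The pairs $(x',A)$ and $(\bar x,A)$ have the same law. So both vectors are delocalized, and the variable under the expectation is bounded in $L^2$, uniformly in $n$ and $\Lambda$. Lemma B.2(iii) lets us replace $\mathcal Q$ by $\mathcal Q_0$. Since $\mathbb E\|X-X'\|_F^2=2M_n$, dominated convergence gives
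$$I_n(\Lambda)=\frac14\int_0^\Lambda M_n+o(1).\tag{12}$$

Theorem 4.1 holds for every sequence of signals, hence also for a random one. Let $\hat x=x^\star/\|x^\star\|$ when $f$ is benign, and let $\hat x$ be a fixed unit vector otherwise. The estimator $q\,\hat x\hat x^*$ shows that
$$\limsup_nM_n\le1-q^2.$$

For $\Lambda>1$ and $0<q'<q$, the event $|\hat x^*\bar x|^2\ge q'$ has probability tending to one. If $\bar x$ were independent of the data, then $|\hat x^*\bar x|^2$ would have the $\mathrm{Beta}(\beta/2,\beta(n-1)/2)$ law, and the event would have probability $(1-q')^{\beta n/2}e^{o(n)}$. The data processing inequality thus gives
$$\liminf_nI_n(\Lambda)\ge\tfrac12\log\Lambda.\tag{13}$$

By Helly's theorem, any subsequence of $(M_n)$ has a further subsequence converging pointwise to a nonincreasing function $M\le1-q^2$. For $\Lambda>1$, we have $\int_0^\Lambda(1-q^2)=2\log\Lambda+1/\Lambda$. So (12) and (13) yield
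$$0\le\int_0^\Lambda(1-q^2-M)\le1/\Lambda .$$
Letting $\Lambda\to\infty$ gives $M=1-q^2$ almost everywhere, and then everywhere by monotonicity and continuity of $q$. Thus $M_n\to1-q^2$. By monotonicity, this also holds along $\Lambda_n\to\Lambda$.

Finally, let $\hat x$ be any unit-norm estimator, and let $\rho_n=\mathbb E|\hat x^*\bar x|^2$. The estimator $\rho_n\hat x\hat x^*$ has mean square error $1-\rho_n^2\ge M_n$. Hence $\limsup\rho_n\le q$. ∎

### D.2 Proofs of Theorems 4.3 and 4.4

We begin with an analogue of the Davis–Kahan $\sin2\Theta$ bound. Suppose that w.h.p., uniformly over the admissible noise vectors,
$$Y=I+\theta\bar x\bar x^*+E,\qquad\operatorname{spr}E\le\theta\varkappa,\qquad\|E\|\le C,\qquad\bar x^*Y\bar x\ge\tfrac12,\tag{14}$$
for a fixed $\varkappa<1$. Then Theorem 3.1 applies with $e=\bar x$, a fixed $\tau$ and arbitrarily small $\delta$.

Put $c_1=\bar x^*E\bar x-h^*Eh$ and $c_2=2|\bar x^*Eh|$. The compression of $E$ to the span of $\bar x$ and $h$ has spread $(c_1^2+c_2^2)^{1/2}\le\theta\varkappa$. Inequality (3) reads $(\theta+c_1)\sin2\varphi\le c_2\cos2\varphi+o_P(1)$. Therefore
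$$\varphi<\pi/4,\qquad\sin2\varphi\le\varkappa+o_P(1).\tag{15}$$

We will compute spreads from the formula
$$\operatorname{spr}N(\epsilon)=\max_{p,q\text{ orthonormal}}\frac1m\sum_r\epsilon[r]\Delta_r,\qquad\Delta_r=|a_r^*p|^2-|a_r^*q|^2 .$$

**Theorem 4.3(i).** For independent standard Gaussians, $\mathbb E|g_1^2-g_2^2|=4/\pi$. By Lemma B.2(i), $\operatorname{spr}N(\epsilon)\le4\eta/\pi+o_P(1)$ uniformly. Also $\|N(\epsilon)\|\le\eta+o_P(1)$, so $\bar x^\top Y\bar x\ge3-\eta-o_P(1)$. Thus (14) holds for every $\varkappa\in(2\eta/\pi,1)$, and (15) concludes.

**Theorem 4.4(i).** The clipped data are $\min(|a_r^*\bar x|^2,K)+\epsilon'[r]$, where $|\epsilon'[r]|\le\min(|\epsilon[r]|,K)$. Apply Lemma B.2(i) to $\min(|u_1|^2,K)|u_2|^2$. With the moment bound, this gives
$$\|Y-I-\theta\bar x\bar x^*-N(\epsilon')\|\le C/K+o_P(1).$$
For every $T$, the same lemma gives, uniformly in $p,q,\epsilon$,
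$$\frac1m\sum_r\epsilon'[r]\Delta_r\le\eta\Big(\frac1m\sum_r\min(\Delta_r^2,T^2)\Big)^{1/2}+\frac Km\sum_r(|\Delta_r|-T)_+\le\eta\sqrt{2\theta}+\frac{CK}T+o_P(1).$$
Hence $\operatorname{spr}N(\epsilon')\le\theta\eta/\eta_*+o_P(1)$. Moreover,
$$\|N(\epsilon')\|\le K+o_P(1),\qquad|\bar x^*N(\epsilon')\bar x|\le\eta\sqrt{1+\theta}+o_P(1)\le\theta+o_P(1).$$
For large $K$, (14) holds with $\varkappa=\eta/\eta_*+C/K$, and (15) concludes. For bounded noise without clipping, use Lemma B.1 and $\epsilon'=\epsilon$.

**Theorem 4.4(ii).** Let $y$ be the average of the two noiseless data vectors. By Lemma B.2(iii), both noise vectors satisfy $\|\epsilon\|^2/m\to\frac\theta2\sin^22\varphi<\eta^2$. The lower bound follows from the triangle inequality for angles.

**Theorem 4.3(ii).** We may assume $\eta<3$. Let $\Delta=g_1^2-g_2^2$. Since $\eta>\pi/2$, there is a continuous odd function $\chi:\mathbb R\to[-1,1]$ with
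$$k:=\tfrac\eta2\,\mathbb E[\Delta\chi(\Delta)]>1.$$
Fix a unit vector $z\perp\bar x$. Let $p_\omega=\bar x\cos\omega+z\sin\omega$ and $q_\omega=p_{\omega+\pi/2}$, and define
$$\epsilon_\omega[r]=\eta\,\chi\big((a_r^\top p_\omega)^2-(a_r^\top q_\omega)^2\big),\qquad\omega\in[0,\pi].$$
This is a closed loop of admissible noise vectors. By Lemmas B.1 and B.2(i), uniformly in $\omega$,
$$Y=I+2\bar x\bar x^\top+k(p_\omega p_\omega^\top-q_\omega q_\omega^\top)+o_P(1).$$
The deterministic matrix on the right has eigenvalues $2\pm|1+ke^{2i\omega}|$ and $1$. Its top eigenvalue is separated from the others, uniformly in $\omega$. The corresponding eigenvector is $p_{\vartheta(\omega)}$, where $2\vartheta(\omega)$ is the continuous argument of $1+ke^{2i\omega}$. As $k>1$,
$$\vartheta(0)=0,\qquad\vartheta(\pi/2)=\pi/2,\qquad\vartheta(\pi)=\pi.$$

Any unit vector in the fixed plane spanned by $\bar x$ and $z$ is delocalized, even if it is chosen from the data. Theorem 3.1 therefore shows that w.h.p. $f$ is benign along the whole loop, with $\angle(x^\star,p_{\vartheta(\omega)})=o_P(1)$ uniformly. Taking $\omega=\pi/2$ proves the second claim.

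Since $\eta<3$, w.h.p. $\bar x^\top Y\bar x>0$ for all admissible $\epsilon$, so the origin is never a minimizer. Suppose that every admissible $\epsilon$ gave a single pair of minimizers. By coercivity, this pair would depend continuously on $\epsilon$. The cube $[-\eta,\eta]^m$ is simply connected, so we could choose one minimizer $x^\star(\epsilon)$ continuously. The function
$$\omega\mapsto\langle x^\star(\epsilon_\omega),p_{\vartheta(\omega)}\rangle$$
would then be continuous and never zero, yet take opposite values at $0$ and $\pi$. This contradiction proves the first claim. ∎
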